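# Support Vector Regression: Exact Conditions for Consistency and Unbiasedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when *Support Vector Regression* (SVR) succeeds in estimating the statistic of its risk quadrangle, the average of two symmetric conditional quantiles. The input distribution is arbitrary, and the kernel and the regularization parameter $\lambda_l$ may depend on the sample size $l$ in any way. Under a mild regularity condition on the noise, the fitted values of $\varepsilon$-SVR and $\nu$-SVR converge in mean to this statistic if and only if the approximation error vanishes and the effective dimension of the kernel matrix is $o(l)$. The same condition is necessary and sufficient for the $\nu$-SVR tube to recover both quantiles at a new input. For Sobolev kernels, it gives an explicit threshold for $\lambda_l$. Additionally, linear SVR is shown to be asymptotically unbiased for all integrable distributions with a unique population solution if and only if $\lambda_l\to0$ and $\log(1/\lambda_l)=o(l)$. This corrects and sharpens the estimation property stated by Malandii and Uryasev.

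## 1 Introduction

A *regression* method is specified by an error, and the error decides which conditional *statistic* of an output $Y$ given an input $X$ is estimated. The *Risk Quadrangle* (RQ) theory of Rockafellar and Uryasev [2013] makes this correspondence systematic. For SVR, the errors are the Vapnik error and the Conditional Value-at-Risk (CVaR) norm. Malandii and Uryasev [2022], building on Mafusalov and Uryasev [2016], showed that both lead to a statistic of the form
$$\mathcal S_\alpha(Y|x)=\tfrac12\big(q_{(1-\alpha)/2}(Y|x)+q_{(1+\alpha)/2}(Y|x)\big).\tag{1}$$
Their central statistical claim (Property 4.1, stated without proof) is that linear SVR is an asymptotically unbiased estimator of such an average whenever $\lambda_l\to0$.

Two other lines of work bear on this claim. The first gives *sufficient* conditions for consistency. For a fixed bounded kernel whose function space is dense, the conditions $\lambda_l\to0$ and $l\lambda_l^2\to\infty$ give risk consistency of $\varepsilon$-SVR [Christmann and Steinwart, 2007] and convergence in $\mathcal L^1$ [Köhler, 2024]. Smaller $\lambda_l$ are allowed for bounded outputs and clipped predictors under entropy assumptions [Steinwart and Christmann, 2008a, Chapter 7]. Lee and Khargonekar [2009] prove distribution-free consistency results that extend to $\nu$-SVR.

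The second line studies stylized linear models with dimension proportional to $l$. It computes the limiting error of SVR [Sifaou et al., 2021] and the coverage bias of quantile regression [Bai et al., 2021].

To our knowledge, no condition is available that is both necessary and sufficient for a general kernel. The closest model for one is the leverage criterion of Huber [1973] for least squares fitted values. That criterion uses the linearity of the fit in the outputs, which SVR lacks.

**Contribution.** Let $K_l$ be the kernel matrix and $d_l=\mathbb E\operatorname{tr}K_l(K_l+l\lambda_lI)^{-1}$. We prove that SVR is consistent exactly when
$$d_l/l\to0\quad\text{and the approximation error tends to }0$$
(Theorem 4.1). The equivalence holds separately for each regular distribution, and it needs no boundedness, smoothness, or eigenvalue assumption on the kernel. For comparison, the condition $l\lambda_l^2\to\infty$ with a bounded kernel forces $d_l=o(\sqrt l)$. Least squares can predict consistently while interpolating noise [Bartlett et al., 2020; Haas et al., 2023]. The theorem rules this out for the $\nu$-SVR tube, whatever the kernel.

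For a Sobolev kernel of order $s$ on $\mathbb R^n$, with a nonsingular input law and a nonconstant target, the criterion becomes $\lambda_l\to0$ and $l^{2s/n}\lambda_l\to\infty$ (Corollary 5.2).

We also settle the unbiasedness claim. The condition $\lambda_l\to0$ is not enough, since the bias can be unbounded even for bounded data. The exact additional requirement is $\log(1/\lambda_l)=o(l)$, and first moments then suffice (Theorem 4.2). Moreover, the level in (1) must in general depend on $x$ (Example 3.1).

**Outline.** Section 2 states the primal and dual problems. Section 3 describes the target of estimation. Section 4 contains the two main theorems. Section 5 applies the criterion to specific kernels and tests its limits, and Section 6 concludes. The longer proofs are in the appendices.

## 2 SVR Formulations

This section writes both versions of SVR as one optimization problem and records its dual.

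### 2.1 The $\varepsilon$-SVR and $\nu$-SVR

Let $(X,Y)$ take values in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space. Denote its law by $P$ and the law of $X$ by $\mu$. Let $(x_i,y_i)$, $i\ge1$, be independent copies of $(X,Y)$, also independent of $(X,Y)$. We write $P_lg=\frac1l\sum_{i\le l}g(x_i,y_i)$ and $Pg=\mathbb Eg(X,Y)$.

For each $l$, fix $\lambda_l>0$ and a measurable feature map $\Phi_l$ from $\mathcal X$ to a separable Hilbert space $H_l$. For $\theta=(w,b,\varepsilon)$, put $f=\langle w,\Phi_l\rangle+b$ and $z_i=y_i-f(x_i)$. With $\nu=1-\alpha\in(0,1)$, SVR is the problem
$$\min_{w\in H_l,\ b\in\mathbb R,\ \varepsilon\in\mathcal T}\ J_l(\theta)=\frac1l\sum_{i=1}^l[|z_i|-\varepsilon]_++\nu\varepsilon+\frac{\lambda_l}2\|w\|^2.\tag{2}$$
For $\varepsilon$-SVR [Vapnik, 1995], $\mathcal T$ consists of one positive number, and $\nu\varepsilon$ is an irrelevant constant. For $\nu$-SVR [Schölkopf et al., 2000], $\mathcal T=[0,\infty)$.

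Let $\theta_l=(w_l,b_l,\varepsilon_l)$ be any measurable choice of solution, with regression function $f_l$. The region $|y-f_l(x)|\le\varepsilon_l$ is the *tube*, and $\alpha_l$ denotes the fraction of the sample in it. Thus $\nu$-SVR is given a level and returns a radius $\varepsilon_l$, whereas $\varepsilon$-SVR is given a radius and returns a level $\alpha_l$.

Comparing $\theta_l$ with $(0,0,\min\mathcal T)$ and using $\nu|z|\le\nu\varepsilon+[|z|-\varepsilon]_+$, we get
$$P_l|f_l|+\varepsilon_l+\lambda_l\|w_l\|^2\le C(1+P_l|y|),\tag{3}$$
where $C$ depends only on $\nu$ and $\mathcal T$.

### 2.2 Dual Formulation

We need the dual for $N\in\{l,l+1\}$ observations. Let $J$ be the objective in (2) with the sum running to $N$, while the factor $1/l$, the map $\Phi_l$, and $\lambda_l$ are unchanged. Then $J(\theta)=\max_{u\in[-1,1]^N}L(\theta,u)$, where
$$L(\theta,u)=\frac1l\sum_{i=1}^N(u_iz_i-|u_i|\varepsilon)+\nu\varepsilon+\frac{\lambda_l}2\|w\|^2 .$$
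Let $A$ be the $N\times N$ matrix with entries $\langle\Phi_l(x_i),\Phi_l(x_j)\rangle/(l\lambda_l)$. The dual objective $D(u)=\inf_\theta L(\theta,u)$ equals $-\infty$ unless $\sum_iu_i=0$, in which case
$$D(u)=\frac{u^\top y}l-\frac{u^\top Au}{2l}+\inf_{\varepsilon\in\mathcal T}\varepsilon\Big(\nu-\frac{\|u\|_1}l\Big).\tag{4}$$
For $\nu$-SVR, this is a rescaling of the dual in [Malandii and Uryasev, 2022].

The function $L$ is continuous and convex–concave, and the cube is compact, so Sion's minimax theorem gives $\max D=\min J$. Hence every primal solution $\theta$ and every dual solution $u$ satisfy $J(\theta)=L(\theta,u)=D(u)$. This yields
$$\begin{gathered}w=\frac1{l\lambda_l}\sum_iu_i\Phi_l(x_i),\qquad u_i=\operatorname{sign}z_i\ \text{ if }|z_i|>\varepsilon,\qquad u_i=0\ \text{ if }|z_i|<\varepsilon,\\ \text{and, for $\nu$-SVR,}\quad\|u\|_1=\nu l\ \text{ if }\varepsilon>0.\end{gathered}\tag{5}$$

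## 3 Risk Quadrangle Framework

This section identifies the function that SVR aims at. For measurable $f$ and $\varepsilon\ge0$, let
$$R(f,\varepsilon)=\mathbb E[|Y-f(X)|-\varepsilon]_++\nu\varepsilon .$$
The first term is the Vapnik error of the residual, and $\min_\varepsilon R(f,\varepsilon)$ is its non-scaled CVaR norm. Write $F_x$ for the distribution function of $Y$ given $X=x$, and $q_\tau(Y|x)=\{t:F_x(t-)\le\tau\le F_x(t)\}$.

**Definition 3.1 (Regular Distribution).** The law $P$ is *$\alpha$-regular* if $\mathbb E|Y|<\infty$ and there are a number $\varepsilon^*>0$ and a measurable function $\beta:\mathcal X\to(0,1)$ with $\mathbb E\beta(X)=\alpha$ such that, for $\mu$-almost every $x$, the two quantiles $q_{(1\pm\beta(x))/2}(Y|x)$ are single points, are not atoms of $F_x$, and are $2\varepsilon^*$ apart. In this case, put
$$f^*(x)=\mathcal S_{\beta(x)}(Y|x),\qquad R^*=R(f^*,\varepsilon^*).$$

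The next proposition is a conditional form of the quadrangle computation of Malandii and Uryasev [2022]. For fixed $\varepsilon$, the pointwise minimizers were described earlier by Steinwart and Christmann [2008b].

**Proposition 3.1 (Target of SVR).** *Let $\mathbb E|Y|<\infty$.*

*(i) The law $P$ is $\alpha$-regular for every $\alpha\in(0,1)$ if each conditional law is atomless and its support is an unbounded interval. The same holds, with $\beta\equiv\alpha$, if $Y=g(X)+\xi$, where $\xi$ is independent of $X$, is atomless, and has an interval as its support.*

*(ii) If $P$ is $\alpha$-regular, then $f^*\in\mathcal L^1(\mu)$ and $R\ge R^*$. Moreover, $R(g_j,\varepsilon_j)\to R^*$ implies that $\varepsilon_j\to\varepsilon^*$ and $g_j\to f^*$ in $\mu$-measure.*

*Proof.* See Appendix A.2. ∎

**Example 3.1 (The Level Depends on the Input).** Let $X$ be uniform on $\{1,2\}$ and $Y=X\xi$, where $\xi$ is an independent standard exponential variable. The symmetric quantiles at level $\beta$ have half-distance $x\operatorname{artanh}\beta$ and average $\frac x2\log\frac4{1-\beta^2}$. Hence $\beta(x)=\tanh(\varepsilon^*/x)$ takes two different values. The average is strictly increasing in $\beta$, so $f^*$ is not of the form (1) for any single level, although it is affine.

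## 4 SVR as an Estimator

This section states the main results. We treat general kernels first, and then the coefficients of linear SVR.

### 4.1 Consistency

**Definition 4.1 (Effective Dimension and Approximation Error).** Let $K_l=(\langle\Phi_l(x_i),\Phi_l(x_j)\rangle)_{i,j\le l}$ and $S_l=K_l(K_l+l\lambda_lI)^{-1}$. Put
$$d_l=\mathbb E\operatorname{tr}S_l,\qquad a_l=\inf_{w,b}\Big\{P_l\big|\langle w,\Phi_l\rangle+b-f^*\big|+\frac{\lambda_l}2\|w\|^2\Big\}.$$

The trace of $S_l$ is the usual number of degrees of freedom of kernel ridge regression (cf. [Zhang, 2005]). It does not involve the outputs or $\alpha$.

**Theorem 4.1 (Exact Criterion for SVR Estimation).** *Let $P$ be $\alpha$-regular. Consider $\nu$-SVR with $\nu=1-\alpha$, or $\varepsilon$-SVR with $\varepsilon=\varepsilon^*$. For arbitrary sequences $(\Phi_l)$ and $(\lambda_l)$, the following are equivalent.*

*(i) $d_l/l\to0$, and $a_l\to0$ in probability.*

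*(ii) The fitted values converge in mean to the quantile average:*
$$\mathbb E\,\frac1l\sum_{i=1}^l|f_l(x_i)-f^*(x_i)|\to0 .$$

*(iii) At a new input, $f_l(X)-f^*(X)\to0$ in probability. In addition, the returned parameter converges in probability: $\varepsilon_l\to\varepsilon^*$ for $\nu$-SVR, and $\alpha_l\to\alpha$ for $\varepsilon$-SVR.*

*If (i) holds and $a_l\to0$ almost surely, then almost surely $P_l|f_l-f^*|\to0$, $f_l\to f^*$ in $\mu$-measure, $\varepsilon_l\to\varepsilon^*$, and $\alpha_l\to\alpha$.*

*Proof.* See Appendix A.3. ∎

We call SVR *consistent* when these conditions hold. For $\nu$-SVR, (iii) says that the edges $f_l\pm\varepsilon_l$ of the tube converge to the two quantiles in Definition 3.1.

**Remark 1 (Why the Dimension Condition Is Necessary).** If SVR is consistent, each dual variable behaves like a step function of its own output, with jumps at the edges of the tube. Moving a few outputs across an edge by a small distance $\delta$ therefore changes their dual variables by about one. The curvature of (4) limits the response to such a perturbation. The proof turns this into $\limsup d_l/l\le4\delta$ for every small $\delta$.

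### 4.2 Asymptotic Unbiasedness

Now let $\mathcal X=\mathbb R^n$ and $\Phi_l(x)=x$. Fix either version of SVR and its parameter. Let $\mathcal P$ be the class of laws, in all dimensions $n$, such that $\mathbb E\|X\|+\mathbb E|Y|<\infty$ and the error
$$\mathcal E(w,b)=\min_{\varepsilon\in\mathcal T}R(w^\top x+b,\varepsilon)$$
has a unique minimizer $(w^*,b^*)$. Neither regularity nor a correct linear model is required. If $P\in\mathcal P$ is $\alpha$-regular, $\varepsilon^*\in\mathcal T$, and $f^*$ is affine, then $w^{*\top}x+b^*=f^*(x)$ by Proposition 3.1.

**Theorem 4.2 (Exact Criterion for Unbiasedness).** *The following are equivalent.*

*(i) $\lambda_l\to0$ and $l^{-1}\log(1/\lambda_l)\to0$.*

*(ii) $\mathbb E\|(w_l,b_l)-(w^*,b^*)\|\to0$ for every $P\in\mathcal P$.*

*(iii) $\mathbb E(w_l,b_l)\to(w^*,b^*)$ for every $P\in\mathcal P$ such that $X\in[0,1]$ and $Y-w^*X$ is bounded and independent of $X$.*

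*If $\limsup l^{-1}\log(1/\lambda_l)>0$, there is a law as in (iii) with $w^*=0$ and $\limsup\mathbb Ew_l=+\infty$.*

*Proof.* See Appendix A.4. ∎

The unbiasedness assertion of Malandii and Uryasev [2022] therefore holds for their example $\lambda_l=1/(Cl)$, and even for $\lambda_l=e^{-\sqrt l}$. It fails for $\lambda_l=2^{-l}$.

## 5 Case Studies

This section evaluates the criterion of Theorem 4.1 in specific settings.

### 5.1 Fixed Kernels

**Corollary 5.1 (Fixed Kernel).** *In Theorem 4.1, let $\Phi_l=\Phi$. Suppose that $f^*$ is not almost surely constant and is an $\mathcal L^1(\mu)$-limit of functions $\langle w,\Phi\rangle+b$. Then SVR is consistent if and only if $\lambda_l\to0$ and $d_l/l\to0$. In that case, the almost sure conclusions also hold.*

*Proof.* If $\lambda_l\to0$, then $\limsup a_l\le\int|f-f^*|\,d\mu$ almost surely for each fixed approximant $f$. Hence $a_l\to0$ almost surely.

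Conversely, suppose that $a_l\to0$ in probability and $\lambda_l\ge c>0$ along a subsequence. Along it, near-minimizers in the definition of $a_l$ have $\|w\|\to0$, and so $P_l(|\langle w,\Phi\rangle|\wedge1)\to0$ in probability. Thus $\inf_bP_l(|f^*-b|\wedge1)\to0$ in probability. But this infimum is at least $\frac1l\sum_{i\le l/2}(|f^*(x_{2i})-f^*(x_{2i-1})|\wedge1)$, which has a positive limit. ∎

**Corollary 5.2 (Sobolev Kernels).** *In Theorem 4.1, use a fixed kernel whose reproducing kernel Hilbert space is $H^s(\mathbb R^n)$, $s>n/2$, with an equivalent norm, for example a Matérn kernel. Suppose that $f^*$ is not almost surely constant and that $\mu$ is not singular with respect to Lebesgue measure. Then SVR is consistent if and only if*
$$\lambda_l\to0\quad\text{and}\quad l^{2s/n}\lambda_l\to\infty .$$
*These conditions are sufficient for every $\mu$.*

*Proof.* See Appendix A.5. ∎

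For clipped $\varepsilon$-SVR with bounded data, the same exponent arises as a sufficient condition from the oracle inequalities in [Steinwart and Christmann, 2008a, Chapter 7]. The corollary proves necessity, and it covers $\nu$-SVR, unbounded data, and the unclipped estimator.

### 5.2 Limits of the Criterion

In the following examples, $X$ is uniform on $[0,1]$, the method is $\nu$-SVR, and $(\mathbf e_j)$ is an orthonormal sequence.

**Example 5.1 (The Radius Cannot Be Omitted from (iii)).** This example is in the spirit of the spiky kernels of Haas et al. [2023]. Let $Y$ be uniform on $[-1,1]$ and independent of $X$. Take $\Phi_l(x)=\mathbf e_{\lceil l^3x\rceil}$ and $\lambda_l=l^{-3}$. With probability tending to one, $x_1,\dots,x_l,X$ have distinct features.

Let $\bar y$ be the sample mean. The primal point $w=\sum_i(y_i-\bar y)\Phi_l(x_i)$, $b=\bar y$, $\varepsilon=0$ and the dual point $u_i=l^{-2}(y_i-\bar y)$ then have equal objective values for large $l$. By (5), this primal point is the only solution. Hence $f_l(X)\to0=f^*$ in probability, although $d_l/l\to1$.

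**Example 5.2 (Atoms at the Edges).** Let $Y=\pm1$ with equal probabilities, independently of $X$, and let $\nu<1/2$. The unique minimizer of $R$ is $(f,\varepsilon)=(0,1)$. Use the features and $\lambda_l$ of Example 5.1, but set $\Phi_l(x)=0$ for $x\le1/2$.

With probability tending to one, more than $\nu l/2$ observations of each sign have zero feature. Spread the dual masses $\pm\nu l/2$ evenly over these two groups. Then $D(u)=\nu=J_l(0,0,1)$, and (5) gives $f_l=0$ and $\varepsilon_l=1$. Yet $d_l/l\to1/2$. Thus regularity cannot be weakened to uniqueness of the target.

**Example 5.3 (The Mode of Convergence in (iii)).** Let $Y=X+\xi$ with independent standard normal $\xi$. Take $\lambda_l=1/l$ and $\Phi_l(x)=x+l^3\mathbf 1\{x<l^{-2}\}$. With probability tending to one, no observation falls in $[0,l^{-2})$, and problem (2) is that of linear SVR. Hence condition (i) holds and $(w_l,b_l)\to(1,0)$ in probability, but $\int|f_l-f^*|\,d\mu\to\infty$ in probability. At this level of generality, (iii) cannot be upgraded to the $\mathcal L^1(\mu)$ convergence studied by Köhler [2024].

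## 6 Conclusion

This paper characterized when SVR estimates the statistic of its quadrangle. For each regular distribution and each sequence of kernels, consistency is equivalent to a vanishing approximation error and a sublinear effective dimension (Theorem 4.1). The condition is the same for $\varepsilon$-SVR and $\nu$-SVR, so with matched parameters they are consistent or inconsistent together.

For linear SVR, asymptotic unbiasedness over $\mathcal P$ holds exactly when the regularization parameter tends to zero subexponentially (Theorem 4.2). We do not have an exact criterion for convergence in mean at a new input for general kernels.

## A Appendices

### A.1 Theoretical Background

We use three standard facts. Below, $\sigma_i$ are independent uniform signs. For the inequalities in (B1) and (B2), see [Boucheron et al., 2005].

**(B1)** *Bounded differences and symmetrization.* For a countable class of functions $g$ with values in $[0,T]$, the variable $Z=\sup_g|P_lg-Pg|$ satisfies
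$$\mathbb P(Z>\mathbb EZ+t)\le e^{-2lt^2/T^2},\qquad\mathbb EZ\le2\,\mathbb E\sup_g\Big|\frac1l\sum_i\sigma_ig(x_i,y_i)\Big| .$$

**(B2)** Let $V\subset\mathbb R^l$ be a subspace of dimension $k\ge1$, and let $h\in\mathbb R^l$. The sets $\{i:v_i>h_i\}$, $v\in V$, form a class of VC dimension at most $k$ [Wenocur and Dudley, 1981]. By Sauer's lemma and the maximal inequality for finite classes,
$$\mathbb E\max_{v\in V}\Big|\frac1l\sum_i\sigma_i\mathbf 1\{v_i>h_i\}\Big|\le\sqrt{\frac{2k\log(el/k)+2\log2}l}.$$

**(B3)** If finite convex functions on $\mathbb R^m$ converge to a finite convex function at each point of a dense set, they converge to it uniformly on compact sets [Rockafellar, 1970, Theorem 10.8].

### A.2 Proof of Proposition 3.1

(i) In the first case, the half-distance between the symmetric quantiles is, as a function of the level, a continuous increasing bijection from $(0,1)$ to $(0,\infty)$. Its inverse $\beta_\varepsilon(x)$ is measurable in $x$, because conditional quantiles are. By dominated convergence, $\mathbb E\beta_\varepsilon(X)$ is continuous in $\varepsilon$, with limits $0$ and $1$ at the endpoints. It therefore takes the value $\alpha$. The second case is immediate.

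(ii) Put $q^\pm=f^*\pm\varepsilon^*$, so that $F_x(q^\pm(x))=(1\pm\beta(x))/2$. A conditional median lies between $q^-$ and $q^+$. Markov's inequality gives $|f^*(X)|\le\varepsilon^*+2\mathbb E[|Y|\mid X]$, so $f^*$ is integrable. Let
$$B_x^\pm(t)=\int_{q^\pm(x)}^t\big(F_x(v)-F_x(q^\pm(x))\big)\,dv .$$
This function is convex and nonnegative, and it vanishes only at $q^\pm(x)$.

For $\varepsilon\ge0$, we have $[|y-f|-\varepsilon]_+=[f-\varepsilon-y]_++[y-f-\varepsilon]_+$. The conditional expectations of $[t-Y]_+$ and $[Y-t]_+$ are primitives of $F_x$ and $F_x-1$, respectively. Therefore the conditional Vapnik errors at $(f,\varepsilon)$ and $(f^*,\varepsilon^*)$ differ by
$$B_x^-(f(x)-\varepsilon)+B_x^+(f(x)+\varepsilon)-(1-\beta(x))(\varepsilon-\varepsilon^*).$$
Since $\mathbb E(1-\beta(X))=\nu$, it follows that
$$R(f,\varepsilon)-R^*=\mathbb E\big[B_X^-(f(X)-\varepsilon)+B_X^+(f(X)+\varepsilon)\big]\ge0 .$$
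If the left side tends to zero along $(g_j,\varepsilon_j)$, every subsequence has a further subsequence along which the integrand tends to zero almost everywhere. Along it, $g_j\pm\varepsilon_j\to q^\pm$ almost everywhere, which proves the claim. ∎

### A.3 Proof of Theorem 4.1

Write $r=y-f^*(x)$ and $\psi=\operatorname{sign}(r)\mathbf 1\{|r|>\varepsilon^*\}$, with sample values $r_i$ and $\psi_i$. Regularity gives $P(|r|=\varepsilon^*)=0$ and
$$\mathbb E[\psi\mid X]=0,\qquad P|\psi|=\nu,\qquad P(\psi y)=P(\psi r)=R^*.\tag{6}$$
We first prove three lemmas.

**Lemma A.1 (Uniform Law).** *Let $d_l/l\to0$. Fix $M,T>0$ and a measurable function $h(x,y)$, and put $\varphi(t)=[t]_+\wedge T$. Then, almost surely,*
$$Z_l=\sup\big\{|(P_l-P)\varphi(g-h)|:\ g=\langle w,\Phi_l\rangle+b,\ \lambda_l\|w\|^2\le M,\ b\in\mathbb R\big\}\to0 .$$

*Proof.* The supremum can be taken over a countable dense set. By (B1) and the Borel–Cantelli lemma, it suffices to show that $\mathbb EZ_l\to0$.

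Fix $\eta\in(0,1)$ and condition on the sample. Let $V\subset\mathbb R^l$ be spanned by the constant vectors and the eigenvectors of $K_l$ with eigenvalues above $\eta l\lambda_l$. Each such eigenvalue contributes at least $\eta/2$ to $\operatorname{tr}S_l$. Hence $k=\dim V\le1+2\operatorname{tr}S_l/\eta$.

The projection of $(\langle w,\Phi_l(x_i)\rangle)_i$ onto the remaining eigenvectors has squared norm at most $\eta l\lambda_l\|w\|^2\le\eta lM$. So for each admissible $g$ there is $v\in V$ with $\frac1l\sum_i|g(x_i)-v_i|\le\sqrt{\eta M}$.

The function $\varphi$ is 1-Lipschitz, and $\varphi(v_i-h_i)=\int_0^T\mathbf 1\{v_i-t>h_i\}\,dt$, where $h_i=h(x_i,y_i)$. As $V$ contains the constants, (B1) and (B2) give
$$\mathbb EZ_l\le2\sqrt{\eta M}+2T\,\mathbb E\sqrt{\frac{2k\log(el/k)+2\log2}l}.$$
Here $k/l\le1$ and $\mathbb Ek/l\to0$, so the last term tends to zero. Now let $\eta\downarrow0$. ∎

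**Lemma A.2 (From Optimal Values to Solutions).** *Let $d_l/l\to0$, and suppose that $[J_l(\theta_l)-R^*]_+\to0$ almost surely, or in probability. Then, in the same sense,*
$$|\varepsilon_l-\varepsilon^*|+P(|f_l-f^*|\wedge1)+P_l|f_l-f^*|+\lambda_l\|w_l\|^2\to0 .$$

*Proof.* The argument below applies along any subsequence, so it suffices to treat almost sure convergence. With $M=2R^*+2$, eventually $\lambda_l\|w_l\|^2\le M$ and $\varepsilon_l\le M/\nu$.

Put $\ell_l=[|y-f_l|-\varepsilon_l]_+$. We have
$$\ell_l\wedge T=\varphi(f_l-\varepsilon_l-y)+\varphi(y-f_l-\varepsilon_l),\qquad|f_l-f^*|\wedge T=\varphi(f_l-f^*)+\varphi(f^*-f_l).$$
By Lemma A.1, $P_l-P$ applied to either function tends to zero almost surely, for all positive integers $T$.

Fix an integer $B\ge1$, and let $g_l$ be $f_l$ clipped to $[f^*-B,f^*+B]$. If $|r|\le B$, then $y$ lies in this interval, so $|y-g_l|\le|y-f_l|\wedge2B$. Otherwise, $|y-g_l|\le2|r|$. Thus
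$$[|y-g_l|-\varepsilon_l]_+\le(\ell_l\wedge2B)+2|r|\mathbf 1\{|r|>B\}.$$
Put $\tau_B=2P(|r|\mathbf 1\{|r|>B\})$. Integrate the last inequality, replace $P(\ell_l\wedge2B)$ by $P_l(\ell_l\wedge2B)+o(1)$, and use the hypothesis on $J_l(\theta_l)$. This gives
$$\limsup_l\Big\{\big(R(g_l,\varepsilon_l)-R^*\big)+P_l[\ell_l-2B]_++\frac{\lambda_l}2\|w_l\|^2\Big\}\le\tau_B .\tag{7}$$

All three terms are nonnegative, and $\tau_B\to0$ as $B\to\infty$. Hence $\lambda_l\|w_l\|^2\to0$. Also, $|g_l-f^*|\wedge1=|f_l-f^*|\wedge1$ for every $B$. By Proposition 3.1(ii), any lower bound $t>0$ on $|\varepsilon_l-\varepsilon^*|+P(|f_l-f^*|\wedge1)$ implies a positive lower bound on the first term in (7) that depends only on $t$ and $P$. Therefore $\varepsilon_l\to\varepsilon^*$ and $P(|f_l-f^*|\wedge1)\to0$.

Finally, $|f_l-f^*|\le\ell_l+\varepsilon_l+|r|$. For an integer $T\ge3B+M/\nu$, this implies
$$|f_l-f^*|\le(|f_l-f^*|\wedge T)+[\ell_l-2B]_++[|r|-B]_+ .$$
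The empirical mean of the first term tends to zero. By (7) and the strong law, $\limsup P_l|f_l-f^*|\le2\tau_B$. Let $B\to\infty$. ∎

In what follows, bounds of the form $o_P(l)$ are uniform over all dual solutions, and $\psi$ also denotes the vector $(\psi_i)_{i\le N}$.

**Lemma A.3 (Dual Convergence Forces Small Dimension).** *Let $N=l$ or $N=l+1$. If the dual solutions for $N$ observations satisfy $\|u-\psi\|_1=o_P(l)$, then condition (i) of Theorem 4.1 holds.*

*Proof. Step 1: a second set of outputs.* Fix $\delta\in(0,\varepsilon^*)$ and $p>0$. Let $G$ be the set of inputs $x$ at which both events
$$\{\varepsilon^*-\delta<r<\varepsilon^*\},\qquad\{\varepsilon^*<r<\varepsilon^*+\delta\}$$
have conditional probability at least $p$. By regularity, $\mu(G)\to1$ as $p\downarrow0$.

For $x\in G$, let $Q_x^-$ and $Q_x^+$ be the laws of $Y$ given $X=x$ and the respective event. Draw $(y,y')$ from the measure
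$$p\,Q_x^-\otimes Q_x^++p\,Q_x^+\otimes Q_x^-,$$
completed by placing the nonnegative measure $P(\cdot|x)-pQ_x^--pQ_x^+$ on the diagonal. For $x\notin G$, draw $y$ from $P(\cdot|x)$ and put $y'=y$.

Do this independently for $i\le N$. Then $(x_i,y_i)_i$ and $(x_i,y_i')_i$ are both i.i.d. samples from $P$, and $\mathbb E\|y-y'\|_1\le4Np\delta$. Given the inputs, the variables $\zeta_i=\psi_i-\psi_i'$ are independent and centered, with variances $2p\mathbf 1_G(x_i)$.

*Step 2: curvature of the dual.* Let $D,D'$ be the two dual objectives, with maximizers $u,u'$, and put $v=u-u'$. They share the matrix $A$. By (4), each is a concave function minus $u^\top Au/(2l)$. Therefore
$$D(u)-D(u')\ge\frac{v^\top Av}{2l},\qquad D'(u')-D'(u)\ge\frac{v^\top Av}{2l}.$$
Adding these inequalities gives $v^\top Av\le v^\top(y-y')\le2\|y-y'\|_1$.

Let $S=A(A+I)^{-1}$, so that $0\preceq S\preceq A$ and $S\preceq I$. The entries of $\zeta$ and $v$ are bounded, and $\|\zeta-v\|_1=o_P(l)$ by hypothesis. Hence
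$$\zeta^\top S\zeta\le v^\top Sv+\|\zeta-v\|_2\|\zeta+v\|_2\le2\|y-y'\|_1+o_P(l).$$
The remainder is bounded by a constant times $l$, so its expectation is $o(l)$. Since $0\le S_{ii}\le1$,
$$2p\big(\mathbb E\operatorname{tr}S-N\mu(G^c)\big)\le2p\,\mathbb E\sum_iS_{ii}\mathbf 1_G(x_i)=\mathbb E\,\zeta^\top S\zeta\le8Np\delta+o(l).$$
Eigenvalue interlacing gives $\operatorname{tr}S\ge\operatorname{tr}S_l$. Thus $\limsup d_l/l\le\mu(G^c)+4\delta$. Letting $p\downarrow0$ and then $\delta\downarrow0$ proves that $d_l/l\to0$.

*Step 3: the approximation error.* The losses are nonnegative and $\varepsilon^*\in\mathcal T$, so (4) gives
$$J_l(\theta_l)\le\min J=D(u)\le\frac{u^\top y}l+\varepsilon^*\Big(\nu-\frac{\|u\|_1}l\Big).$$
For every $B>0$,
$$|(u-\psi)^\top y|\le B\|u-\psi\|_1+2\sum_i|y_i|\mathbf 1\{|y_i|>B\}.$$
As $Y$ is integrable, $(u-\psi)^\top y=o_P(l)$. By (6), $J_l(\theta_l)\le R^*+o_P(1)$. Lemma A.2 now gives $a_l\le P_l|f_l-f^*|+\frac{\lambda_l}2\|w_l\|^2\to0$ in probability. ∎

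We now prove the theorem. Call observation $i$ *good for $\theta$* if
$$|f(x_i)-f^*(x_i)|+|\varepsilon-\varepsilon^*|<\big||r_i|-\varepsilon^*\big| .$$
A good observation lies strictly above, strictly inside, or strictly below the tube of $\theta$ according as $\psi_i=1$, $0$, or $-1$. For any $\delta>0$, the fraction of observations that are not good for $\theta_l$ is at most
$$P_l\big\{\big||r|-\varepsilon^*\big|\le\delta\big\}+\frac{P_l|f_l-f^*|+|\varepsilon_l-\varepsilon^*|}\delta .\tag{8}$$
Since $P(|r|=\varepsilon^*)=0$, this fraction tends to zero whenever the numerator in (8) does.

**(i) implies (ii) and (iii).** The loss is 1-Lipschitz, so
$$J_l(\theta_l)\le P_l[|r|-\varepsilon^*]_++\nu\varepsilon^*+a_l .$$
By the strong law, Lemma A.2 applies, and it applies almost surely if $a_l\to0$ almost surely. By (8), also $\alpha_l\to P(|r|<\varepsilon^*)=\alpha$. This proves (iii) and the almost sure statements. By (3),
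$$P_l|f_l-f^*|\le C(1+P_l|y|)+P_l|f^*|.$$
The right side is uniformly integrable, which gives (ii).

**(ii) implies (i).** For $\nu$-SVR, optimality in $\varepsilon$ gives
$$P_l\{|y-f_l|>\varepsilon_l\}\le\nu\le P_l\{|y-f_l|\ge\varepsilon_l\}.$$
For each $\delta\in(0,\varepsilon^*)$, regularity gives $P(|r|\ge\varepsilon^*+\delta)<\nu<P(|r|>\varepsilon^*-\delta)$. Also, $P_l\{|f_l-f^*|>\delta\}\to0$ in probability. Hence $|\varepsilon_l-\varepsilon^*|\le2\delta$ with probability tending to one. For $\varepsilon$-SVR, $\varepsilon_l=\varepsilon^*$.

In both cases, (8) shows that all but $o_P(l)$ observations are good for $\theta_l$. By (5), $u_i=\psi_i$ for each good $i$. Apply Lemma A.3 with $N=l$.

**(iii) implies (i).** Take $N=l+1$, and let $u$ be any dual solution. Deleting observation $i$ from $J$ leaves exactly an objective of the form (2). Denote it by $J^{(i)}$ and its chosen solution by $\theta^{(i)}$, with function $f^{(i)}$, radius $\varepsilon^{(i)}$, and level $\alpha^{(i)}$. Then
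$$J^{(i)}(\theta^{(i)})\le\min J=D(u)\le L(\theta^{(i)},u)\le J^{(i)}(\theta^{(i)})+\frac{u_i(y_i-f^{(i)}(x_i))-|u_i|\varepsilon^{(i)}}l .$$
Consequently,
$$u_i\big(y_i-f^{(i)}(x_i)\big)\ge|u_i|\,\varepsilon^{(i)}.\tag{9}$$
This is the SVR counterpart of a sign relation for quantile regression in [Gibbs et al., 2025, Proposition 3.1].

Let $\mathcal G$ be the set of indices $i$ that are good for $\theta^{(i)}$. For $\varepsilon$-SVR, require also that $|\alpha^{(i)}-\alpha|\le\delta_l$, where $\delta_l\to0$ is chosen so that $\mathbb P(|\alpha_l-\alpha|>\delta_l)\to0$. The tuple $(\theta^{(i)},\alpha^{(i)},x_i,y_i)$ has the law of $(\theta_l,\alpha_l,X,Y)$. By (iii) and $P(|r|=\varepsilon^*)=0$, we get $\mathbb E|\mathcal G^c|=o(l)$.

For $i\in\mathcal G$, inequality (9) shows that $u_i$ is zero or has sign $\psi_i$, and that $u_i=0$ if $\psi_i=0$. In each case, $|u_i-\psi_i|=|\psi_i|-|u_i|$. Therefore
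$$\|u-\psi\|_1\le\|\psi\|_1-\|u\|_1+2|\mathcal G^c|=\nu l-\|u\|_1+o_P(l).\tag{10}$$

There are $\alpha l+o_P(l)$ indices with $\psi_i=0$. So, with probability tending to one, some $j\in\mathcal G$ has $\psi_j=0$. Observation $j$ lies strictly inside the tube of $\theta^{(j)}$ and adds no loss, so $\theta^{(j)}$ also minimizes $J$.

Apply (5) to $\theta^{(j)}$ and $u$. For $\nu$-SVR, $\varepsilon^{(j)}>0$, and hence $\|u\|_1=\nu l$. For $\varepsilon$-SVR, each observation outside the tube of $\theta^{(j)}$ has $|u_i|=1$, and hence $\|u\|_1\ge(\nu-\delta_l)l$. In both cases, (10) gives $\|u-\psi\|_1=o_P(l)$, and Lemma A.3 applies. ∎

### A.4 Proof of Theorem 4.2

Clearly (ii) implies (iii). Constants below may depend on the law, but not on $l$.

**(i) implies (ii).** Let $\mathcal E_l$ be the empirical version of $\mathcal E$. For fixed $(w,b)$, $\mathcal E_l(w,b)\to\mathcal E(w,b)$ almost surely. Indeed, the minimum over $\varepsilon$ can eventually be restricted to a fixed bounded set, on which the strong law is uniform by Lipschitz continuity.

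By (B3), almost surely $\mathcal E_l+\frac{\lambda_l}2\|w\|^2\to\mathcal E$ uniformly on compact sets. On any sphere around $(w^*,b^*)$, the minimum of $\mathcal E$ exceeds $\mathcal E(w^*,b^*)$. By convexity, $(w_l,b_l)$ eventually lies inside that sphere. Thus $(w_l,b_l)\to(w^*,b^*)$ almost surely. It remains to dominate $\|(w_l,b_l)\|$ by a sequence that converges in $\mathcal L^1$.

By uniqueness, $X$ is not concentrated on an affine hyperplane. So $n+1$ independent copies of $(X,1)$ are linearly independent with positive probability. Hence, for some $c_0>0$, a block of $n+1$ observations satisfies
$$\sum_{i\in\text{block}}|w^\top x_i+b|\ge c_0\|(w,b)\|\quad\text{for all }(w,b)$$
with positive probability. Split the sample into disjoint blocks and apply Hoeffding's inequality. For some $c_1>0$ and large $l$, outside an event $\Omega_l$ of probability at most $e^{-c_1l}$, we obtain $P_l|w^\top x+b|\ge c_1\|(w,b)\|$ for all $(w,b)$. Put $m_l=1+P_l|y|$. By (3), $\|(w_l,b_l)\|\le Cm_l$ outside $\Omega_l$.

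Let $\rho_l$ be the $\lceil l/2\rceil$-th smallest of the norms $\|x_i\|$. Fewer than $l/2$ indices have $|f_l(x_i)|>2P_l|f_l|$, so some other index has $\|x_i\|\le\rho_l$. Thus $|b_l|\le2P_l|f_l|+\rho_l\|w_l\|$. Using (3) again,
$$\|(w_l,b_l)\|\le Cm_l+C\,\mathbf 1_{\Omega_l}(1+\rho_l)\sqrt{m_l/\lambda_l}.\tag{11}$$

At least $\lfloor l/2\rfloor+1$ of the norms are at least $\rho_l$. Summing products of four norms with distinct indices gives, for $l\ge6$,
$$\binom{\lfloor l/2\rfloor+1}4\,\mathbb E\rho_l^4\le\binom l4(\mathbb E\|X\|)^4 .$$
So $\mathbb E\rho_l^4$ is bounded. By Hölder's inequality with exponents $4,4,2$, the last term in (11) has expectation at most $Ce^{-c_1l/4}\lambda_l^{-1/2}$, which tends to zero. Since $m_l$ converges in $\mathcal L^1$, (ii) follows.

**(iii) implies (i).** Let $\xi=\gamma U^2$, with $U$ uniform on $[0,1]$ and independent of $X$. Its symmetric quantiles are $q^-=\gamma\nu^2/4$ and $q^+=\gamma(1-\nu/2)^2$, so $\varepsilon^*=\gamma\alpha/2$. Choose $\gamma>0$ so that $\varepsilon^*\in\mathcal T$. By Proposition 3.1, the law with $Y=w^*X+\xi$ belongs to $\mathcal P$ for every nonconstant $X\in[0,1]$, and $b^*=(q^-+q^+)/2$. Direct integration gives
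$$\kappa:=\mathbb E[\xi-q^+]_+-\mathbb E[q^--\xi]_+=\gamma\Big(\frac{\nu^2}4-\frac{\nu^3}6\Big)>0 .$$

If $\lambda_l\ge c>0$ infinitely often, then $|w_l|\le1/c$ for those $l$ by (5). The choice $w^*=2/c$ contradicts (iii).

It remains to prove the last assertion of the theorem. Suppose that $\lambda_l\le e^{-6cl}$ infinitely often, for some $c>0$. Among these indices, choose $l_1<l_2<\cdots$, and put $t_j=e^{-2cl_j}$ and $p_j=l_j^{-3}$. Let the indices grow so fast that
$$p_0:=1-\sum_{j\ge1}p_j\ge e^{-c},\qquad t_{j+1}\le\frac{t_j}2,\qquad l_{j+1}\ge\frac1{t_j},\qquad l_j\lambda_{l_j}^{-1/2}\sum_{m>j}p_m\le1 .$$
Let $\mathbb P(X=0)=p_0$, $\mathbb P(X=t_j)=p_j$, and $Y=\xi$, so that $w^*=0$.

Take $l=l_j$, $t=t_j$, and $p=p_j$, with $j\to\infty$. Since $Y$ is bounded, (3) gives $|w_l|\le C\lambda_l^{-1/2}$. It also gives $|w_l|\le Cl/\Delta$ if two sample inputs differ by $\Delta>0$. If all inputs coincide, then $w_l=0$. We split the samples that contain a nonzero input into four cases.

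1. *Some input lies in $(0,t)$.* This has probability at most $l\sum_{m>j}p_m$, so it contributes $O(1)$ to $\mathbb Ew_l$.

2. *No input lies in $(0,t)$, and some input exceeds $t$.* Either all inputs coincide, or two differ by at least $t_{j-1}/2\ge1/(2l)$. The contribution is $O(l^2)$.

3. *Exactly one input, $x_k$, equals $t$, and the others equal $0$.* This has probability $\pi_l=lp\,p_0^{l-1}\ge l^{-2}e^{-cl}$. Condition on the inputs. The outputs remain i.i.d., and $b_l,\varepsilon_l$ are bounded by (3). The uniform law of large numbers on bounded sets of $(b,\varepsilon)$ gives
$$R(b_l,\varepsilon_l)\le J_l(\theta_l)+o_P(1)\le J_l(0,b^*,\varepsilon^*)+o_P(1)=R^*+o_P(1).$$
By Proposition 3.1, $b_l\pm\varepsilon_l\to q^\pm$ in conditional probability, uniformly in $k$. The number $v=tw_l$ minimizes
$$[|y_k-b_l-v|-\varepsilon_l]_++\frac{l\lambda_l}{2t^2}v^2 .$$
Since $l\lambda_l/t^2\le le^{-2cl}\to0$, for large $l$ the minimizer is $v=[y_k-b_l-\varepsilon_l]_+-[b_l-\varepsilon_l-y_k]_+$. Its conditional mean tends to $\kappa$. The contribution is $(\kappa+o(1))\pi_l/t$.

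4. *At least two inputs equal $t$, and the others equal $0$.* This has probability at most $\binom l2p^2(p_0+p)^{l-2}=O(l^{-2}\pi_l)$, and $|w_l|\le Cl/t$. The contribution is $o(\pi_l/t)$.

Since $\pi_l/t\ge l^{-2}e^{cl}$, the third case dominates, and $\mathbb Ew_{l_j}\to+\infty$. ∎

### A.5 Proof of Corollary 5.2

The space $H=H^s(\mathbb R^n)$ contains all smooth compactly supported functions, so it is dense in $\mathcal L^1(\mu)$. By Corollary 5.1, it suffices to decide when $d_l/l\to0$.

*Sufficiency.* Let $l^{2s/n}\lambda_l\to\infty$. Fix $\delta>0$ and a cube $Q$ with $\mu(Q^c)\le\delta$. Multiply $f\in H$ by a fixed smooth cutoff equal to one on $Q$, and expand the product in a Fourier series on a larger cube containing its support. If all coefficients with $|j|_\infty\le m$ vanish, the Cauchy–Schwarz inequality gives $\sup_Qf^2\le Cm^{n-2s}\|f\|^2$.

Let $H_0$ consist of the functions with this property that also vanish at every $x_i\notin Q$. Its codimension is at most $k=(2m+1)^n+\#\{i:x_i\notin Q\}$. Projecting the features onto $H_0^\perp$ and $H_0$ splits $K_l$ into positive semidefinite matrices $K'+K''$, with $\operatorname{rank}K'\le k$ and $\operatorname{tr}K''\le Clm^{n-2s}$.

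Weyl's inequalities give $\operatorname{tr}S_l\le k+\operatorname{tr}K''/(l\lambda_l)$. With $m=\lceil(\delta l)^{1/n}\rceil$, we obtain
$$\frac{d_l}l\le(2^n+1)\delta+o(1)+\frac{C_\delta}{l^{2s/n}\lambda_l}.$$
Since $\delta$ is arbitrary, $d_l/l\to0$.

*Necessity.* We use bump functions at isolated observations, a device familiar from lower bounds for kernel interpolation [Rakhlin and Zhai, 2019]. Suppose that $l^{2s/n}\lambda_l$ is bounded along a subsequence, and put $h=l^{-1/n}$. Since
$$(S_l)_{ii}=\Big\langle\Phi(x_i),\Big(\sum_j\Phi(x_j)\otimes\Phi(x_j)+l\lambda_lI\Big)^{-1}\Phi(x_i)\Big\rangle,$$
we have
$$(S_l)_{ii}=\sup_{f\ne0}\frac{f(x_i)^2}{\sum_jf(x_j)^2+l\lambda_l\|f\|^2}.$$
If no other input lies within distance $h$ of $x_i$, take a smooth bump of height one and radius $h$ centered at $x_i$. Its squared norm is at most $Ch^{n-2s}$. Hence $(S_l)_{ii}\ge(1+Cl^{2s/n}\lambda_l)^{-1}$, which is bounded away from zero along the subsequence.

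Let $g$ be the density of the absolutely continuous part of $\mu$, and let $\omega_n$ be the volume of the unit ball. By Lebesgue's differentiation theorem, $l\mu(B(x,h))\to\omega_ng(x)$ for Lebesgue-almost every $x$. By Fatou's lemma, the probability that $x_i$ is isolated satisfies
$$\liminf_l\int\big(1-\mu(B(x,h))\big)^{l-1}d\mu(x)\ge\int g(x)e^{-\omega_ng(x)}dx>0 .$$
Therefore $d_l/l$ does not tend to zero. ∎
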